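# Sharp Lower Bounds at the Edge of the Window in Censored Semi-Markov Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a stationary finite state semi-Markov process, observed through $n$ i.i.d. windows of length $T$, whose sojourn hazards are positive, continuous, and constant beyond $T$. We determine how well the sojourn distributions can be estimated, in the local minimax sense, when the log-hazards have known smoothness $s\ge 0$. In the supremum norm on $[0,T]$ the rate is $\sqrt{\ln n/n}$ for every $s$, and we find the exact constant, which is proportional to $(s+1)^{-1/2}$. On the whole half-line the answer depends on the transition graph. It is unchanged for a state with one exit. For a state with several exits the rate drops to $n^{-s/(2s+2)}$, as does the rate for the mean time before a given transition. Under a bound on a first derivative roughness penalty this rate is $n^{-1/6}$, and we express the exact minimax one-sided error probability for the mean through the Airy function. Finally, the unpenalized log-spline sieved MLE with $m$ equally spaced knots, $\sqrt n\ll m\ll n$, is inconsistent whenever two exits of a state have different hazards at $T$.

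**Keywords:** Semi-Markov process; window censoring; local asymptotic minimax; Airy function; sieved MLE.

**Running headline:** Lower Bounds in Window Censored SMPs

## 1 Introduction

Consider a system that moves through finitely many states as a semi-Markov process, and that has run long enough to be stationary. A working machine, for instance, may leave service either for maintenance or for repair, after a time whose law depends on the destination. We watch $n$ independent copies of the system, each for a time $T$, and wish to estimate the sojourn distributions $F_{ij}$ and their means $\mu_{ij}$. A sojourn of length $T-u$ is seen whole only if it starts in the first $u$ units of the window. Information therefore fades linearly as the length approaches $T$, and our purpose is to find what this costs.

The literature has concentrated on consistency and on root-$n$ theory. Gill (1980) proved uniform consistency and weak convergence of estimators for right censored Markov renewal processes. Vardi (1982) and Soon and Woodroofe (1996) studied the nonparametric MLE for a renewal process seen through windows. Wijers (1995) and van der Laan (1996) treated the closely related line segment problem, the latter obtaining efficiency after grouping the data. Gill and Keiding (2010) review this work and point to the singularity at the window length as the obstacle to a complete theory. We know of no earlier minimax result at that singularity.

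The direct antecedent of our study is Alvarez (2005), whose model we adopt. He makes the sojourn laws identifiable by taking the hazards continuous, and constant beyond $T$. He fits linear splines to the log-hazards, with a roughness penalty $R$, and argues that a sieved MLE with $O(n^{1-\varepsilon})$ knots is Hellinger consistent. He suggests that uniform convergence of the hazards follows, and leaves the best rates open.

We show how far any method can go for the sojourn laws in this model. The local minimax rates are given below. The value $s=0$ corresponds to Alvarez's full parameter space, and $s=1/2$ to a bound on $R$.

| Target | State $i$ has one exit | State $i$ has several exits |
|---|---|---|
| $F_{ij}$, uniformly on $[0,T]$ | $\sqrt{\ln n/n}$ | $\sqrt{\ln n/n}$ |
| $F_{ij}$, uniformly on $[0,\infty)$ | $\sqrt{\ln n/n}$ | $n^{-s/(2s+2)}$ |
| $\mu_{ij}$ | $O(n^{-1/2})$ | $n^{-s/(2s+2)}$ |

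We obtain exact constants for the three logarithmic entries and, under a bound on $R$, for the one-sided errors in the last entry. The two columns differ because windows without a jump supply one equation per state, while the tails contain one unknown per exit. The same shortage of equations makes the unpenalized sieved MLE inconsistent in part of the range of knots that Alvarez allows.

Several of our tools come from other problems. Weighting complete observations by their inverse chance of being seen is a standard edge correction (Miles, 1974). The loss of the root-$n$ rate under unbounded weights was studied by Khan and Tamer (2010), and Mou et al. (2023) give local minimax risks for linear functionals in that setting up to constant factors. Constants that depend on smoothness at the rate $\sqrt{\ln n/n}$ occur in Wicksell's problem (Golubev and Levit, 1998; Gili et al., 2023), from which we borrow the idea of spreading a perturbation over many scales. The exponent $s/(2s+2)$ is that of regression with a linearly vanishing design (Gaïffas, 2005). Matching a hardest pair of alternatives with a linear estimator follows Donoho (1994).

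Section 2 sets out the model and the parameter classes. Section 3 constructs an estimator and states its exact optimality. Section 4 deals with states having several exits, and Section 5 with the sieved MLE. The proofs are in the Appendix.

## 2 Stationary semi-Markov processes in a window

### 2.1 Construction and likelihood

We fix a known, irreducible set of feasible transitions $(i,j)$, $i\ne j$, and call $j$ an *exit* of $i$ when $(i,j)$ is feasible. The parameter is $\eta=(\theta,h)$. Here $\theta$ is a transition matrix that is positive exactly on the feasible pairs, and $h_{ij}$ is the hazard of $F_{ij}$. The space $\mathcal A$ consists of those $\eta$ for which every $\ln h_{ij}$ is continuous on $[0,\infty)$ and constant on $[T,\infty)$. Writing $f_{ij}$ for the density and $\bar F_{ij}=1-F_{ij}$, we have for $y\ge0$

$$\bar F_{ij}(T+y)=\bar F_{ij}(T)e^{-h_{ij}(T)y},\qquad \mu_{ij}=\int_0^T\bar F_{ij}(x)\,dx+\frac{\bar F_{ij}(T)}{h_{ij}(T)}. \tag{1}$$

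Let $\mu_i=\sum_j\theta_{ij}\mu_{ij}$ and let $\nu$ be the stationary law of $\theta$. In the stationary process, sojourns of type $(i,j)$ start, and end, at the constant rate

$$\lambda_{ij}=\frac{\nu_i\theta_{ij}}{\sum_l\nu_l\mu_l}. \tag{2}$$

The jumps cut a window into *pieces*. A window with $N\ge1$ jumps, states $j_0,\dots,j_N$ and piece lengths $x_0,\dots,x_N$ has likelihood

$$\lambda_{j_0j_1}\bar F_{j_0j_1}(x_0)\,\Big\{\prod_{k=1}^{N-1}\theta_{j_kj_{k+1}}f_{j_kj_{k+1}}(x_k)\Big\}\sum_l\theta_{j_Nl}\bar F_{j_Nl}(x_N). \tag{3}$$

The three factors belong to the *initial* piece, the *complete* pieces and the *final* piece. A window is spent entirely in state $i$ with probability

$$p=\sum_jp_{ij},\qquad p_{ij}=\lambda_{ij}\int_T^\infty\bar F_{ij}(x)\,dx=\frac{\lambda_{ij}\bar F_{ij}(T)}{h_{ij}(T)}. \tag{4}$$

These formulas follow from the stationary initial law in Theorem 2.2 of Alvarez (2005). His equation (3) prints $\bar F$ in place of its tail integral for a window without jumps. We use the probability (4) throughout.

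Let $\Xi_{ij}$ be the point measure that has an atom at $u$ for each complete piece of type $(i,j)$ and length $T-u$ in a window. Let $\bar\Xi_{ij}$ be its average over the sample. Since such a piece must start in $(0,u)$,

$$E\,\Xi_{ij}(du)=u\,a_{ij}(u)\,du,\qquad a_{ij}(u):=\lambda_{ij}f_{ij}(T-u). \tag{5}$$

We use repeatedly that a window has at most one piece longer than $T/2$.

### 2.2 Parameter classes

The metric and the penalty proposed by Alvarez are

$$\tau(\eta,\eta')=\|\theta-\theta'\|+\max_{i,j}\|h_{ij}-h'_{ij}\|_\infty,\qquad R(\eta)=\sum_{i,j}\int_0^T\Big(\frac{d\ln h_{ij}(x)}{d\ln x}\Big)^2dx,$$

with $R=\infty$ unless the log-hazards are locally absolutely continuous on $(0,T]$. We let $\mathcal C$ be any one of the following classes, each with its index $s$.

1. The whole space $\mathcal A$, with $s=0$.
2. The penalty ball $\{\eta\in\mathcal A:R(\eta)\le M\}$, with $s=1/2$.
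3. The Hölder ball $\{\eta\in\mathcal A:\max_{i,j}\|\ln h_{ij}\|_{C^s[0,T]}\le M\}$, with $s>0$.

The $C^s$ norm adds the supremum norms of the derivatives of orders $0,\dots,\lceil s\rceil-1$ to the Hölder constant of the last one, with exponent $s+1-\lceil s\rceil$.

Throughout, $\eta^0\in\mathcal C$ is fixed, and in cases 2 and 3 it satisfies the bound strictly. We put $\mathcal C_\epsilon=\{\eta\in\mathcal C:\tau(\eta,\eta^0)\le\epsilon\}$, with $\epsilon>0$ small enough that the hazards and the feasible $\theta_{ij}$ are bounded away from zero on it. The notation $\operatorname{Lim}x_{n,\epsilon}=x$ means that both $\liminf_n x_{n,\epsilon}$ and $\limsup_n x_{n,\epsilon}$ tend to $x$ as $\epsilon\to0$.

Some quantities are easy to estimate. Let $\hat\lambda_{ij}$ be the number of jumps from $i$ to $j$ divided by $nT$, and let $\hat p$ be the fraction of windows spent entirely in $i$. As the hazards are bounded, $N$ is stochastically smaller than one plus a fixed Poisson variable. Both estimators are therefore unbiased with variance $O(1/n)$, uniformly on $\mathcal C_\epsilon$. Now $\theta_{ij}=\lambda_{ij}/\sum_l\lambda_{il}$, and a window starts in $i$ with probability $\mu_i\sum_l\lambda_{il}$. So $\theta$ and $\mu_i$ are estimable at the rate $n^{-1/2}$. When $i$ has one exit this covers $\mu_{ij}=\mu_i$.

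## 3 Smoothed estimation of the sojourn distributions

By (5), weighting the atom at $y$ by $1/y$ gives an unbiased estimator of

$$G_{ij}(T-u):=\lambda_{ij}F_{ij}(T-u)=\int_u^Ta_{ij}(y)\,dy.$$

We use these weights down to $\delta=n^{-1/(2s+2)}$ and extrapolate the rest of the way. Let $K$ be the reproducing kernel of the polynomials of degree at most $s$ in $L^2[1,2]$, so that $\int_1^2K(x,y)Q(y)\,dy=Q(x)$ for every such polynomial $Q$ and every real $x$. Define

$$\hat a_{ij}(u)=\frac1\delta\int_{[\delta,2\delta]}K\Big(\frac u\delta,\frac y\delta\Big)\frac{\bar\Xi_{ij}(dy)}y,\qquad \hat G_{ij}(T-u)=\int_{[u\vee\delta,T]}\frac{\bar\Xi_{ij}(dy)}y+\int_{u\wedge\delta}^\delta\hat a_{ij}(y)\,dy. \tag{6}$$

On $[0,T]$ our estimator $\hat F_{ij}$ is $\hat G_{ij}/\hat\lambda_{ij}$, truncated to $[0,1]$. When $j$ is the only exit of $i$, equations (1) and (4) suggest the extension

$$1-\hat F_{ij}(T+y)=\hat S\exp(-\hat S\hat\lambda_{ij}y/\hat p),\qquad \hat S=1-\hat F_{ij}(T). \tag{7}$$

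Ratios with a zero denominator are set to zero.

**Theorem 3.1.** *Let $\mathcal C$ and $\eta^0$ be as in Section 2.2, and let $(i,j)$ be feasible. For $I=[0,T]$,*

$$\operatorname{Lim}\ \sqrt{\frac n{\ln n}}\ \inf_{\tilde F}\sup_{\eta\in\mathcal C_\epsilon}E_\eta\sup_{x\in I}|\tilde F(x)-F_{ij}(x)|=\sqrt{\frac{\pi f_{ij}(T)}{4(s+1)\lambda_{ij}}}, \tag{8}$$

*where the infimum is over all estimators and the right side is evaluated at $\eta^0$. If $j$ is the only exit of $i$, then (8) also holds for $I=[0,\infty)$. For $I=\{T\}$, with any number of exits, it holds with the right side multiplied by $2/\pi$. In each case the limit is attained by $\hat F_{ij}$, which depends on the class only through $s$.*

**Remark 3.2.** No finite degree of smoothness restores the root-$n$ rate. Smoothness does lower the leading term of the risk, which it does not do for a distribution function with uncensored i.i.d. data. A bound on $R$ multiplies the risk by exactly $\sqrt{2/3}$, whatever the value of $M$.

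**Remark 3.3.** The condition $i\ne j$ serves only to make jumps visible. The same proof covers a stationary renewal process seen through windows, regarded as one state with one exit and $\lambda=1/\mu$.

## 4 States with several exits

### 4.1 The rate

With several exits, $\hat p$ estimates only the sum in (4). To split it we need the hazards at $T$, where complete pieces are scarcest.

**Theorem 4.1.** *Let $\mathcal C$ and $\eta^0$ be as in Section 2.2, and let $j$ be one of at least two exits of $i$. For each small $\epsilon>0$, the minimax expected errors over $\mathcal C_\epsilon$ for estimating $\mu_{ij}$, for estimating $h_{ij}(T)$, and for estimating $F_{ij}$ in the supremum norm on $[0,\infty)$ are all of exact order $n^{-s/(2s+2)}$.*

For $s=0$ this says that none of the three can be estimated uniformly consistently on any $\tau$-neighborhood in $\mathcal A$. For the penalty ball it implies that no placement of knots and no penalty constant can give a uniform rate better than $n^{-1/6}$ in the metric $\tau$.

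### 4.2 The constant under the roughness penalty

Let $\mathrm{Ai}$ be the Airy function and $\alpha=-\mathrm{Ai}'(0)/\mathrm{Ai}(0)=0.7290\ldots$. With $l$ running over the exits of $i$, define at $\eta^0$

$$v_l=\frac{p_{il}^2}{a_{il}(0)^{1/3}},\qquad V=v_j\Big(1-\frac{v_j}{\sum_lv_l}\Big),\qquad \kappa=\frac{2T^2}{M-R(\eta^0)}\Big(\frac{\alpha\lambda_{ij}^2}{3V}\Big)^{3/2}. \tag{9}$$

Notice that $V>0$ exactly when $i$ has more than one exit.

**Theorem 4.2.** *Let $\mathcal C$ be the penalty ball, let $R(\eta^0)<M$, and let $j$ be one of at least two exits of $i$. For every $t>0$,*

$$\operatorname{Lim}\ \inf_{\tilde\mu}\sup_{\eta\in\mathcal C_\epsilon}\max_{\pm}P_\eta\big\{\pm(\tilde\mu-\mu_{ij})>t\,n^{-1/6}\big\}=\Phi(-\kappa t^3),$$

*where $\Phi$ is the standard normal distribution function.*

The bound is attained by smoothing with an Airy kernel and then adjusting the estimates of the $p_{il}$ so that they add up to $\hat p$. The tuning constants of that estimator depend on $\eta^0$, $M$ and $t$.

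### 4.3 Numerical illustration

Take three states, all off-diagonal $\theta_{ij}=1/2$, all hazards equal to one, and $T=M=1$. Then $\lambda_{ij}=1/6$ and $p_{ij}=a_{ij}(0)=1/(6e)$. The constant in (8) is $1.32$ on $\mathcal A$ and $1.08$ on the penalty ball. Also $\kappa=3.37$, so one-sided error probabilities of 5% for $\mu_{ij}$ require asymptotically a margin of $0.79\,n^{-1/6}$. At a million windows this expression is still about 8% of the mean.

## 5 Inconsistency of the sieved MLE

Let $\mathcal H_m$ consist of the hazards $h$ for which $\ln h$ is a linear spline in $\ln x$ with knots at $x=kT/m$, $0<k<m$, is constant outside the extreme knots, and satisfies $|\ln h|\le\ell_m$. Here $\ell_m\to\infty$ is arbitrary. The sieve $\mathcal A_m$ has all its hazards in $\mathcal H_m$, and $\theta$ in any given set $\Theta_m$ of admissible matrices.

This is the sieve of Alvarez (2005), except that he also lists a bound on $R$, which he treats as redundant and does not use in his consistency argument. We omit that bound, and the next result says nothing about estimators for which it is active.

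**Theorem 5.1.** *Let $m/\sqrt n\to\infty$ and $m/n\to0$. Suppose that the true parameter $\eta^0\in\mathcal A$ has a state $i$ whose values $h^0_{il}(T)$ are not all equal. Then there is an $\epsilon>0$ such that, with probability tending to one, every maximizer $\tilde\eta$ of the likelihood (3)–(4) over $\mathcal A_m$ satisfies*

$$\max_l\Big\{|\tilde\theta_{il}-\theta^0_{il}|+\sup_{x\ge0}|\tilde F_{il}(x)-F^0_{il}(x)|\Big\}>\epsilon. \tag{10}$$

*In particular the sieved MLE is not consistent in $\tau$.*

An example is the process of Section 4.3 with $h_{12}$ changed to $2$. All its sojourn laws are exponential, and $R(\eta^0)=0$. The cause of the failure is that the last cells of the spline contain no complete piece. The likelihood then increases when the tail hazards are all replaced by a weighted harmonic mean.

We have not studied the sieved MLE for $m=O(\sqrt n)$, nor whether the constant in (8) can be attained without knowing $s$.

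# Appendix

The state $i$ is fixed and $l$ runs over its exits. We drop $i$ from $F_{il}$, $f_{il}$, $h_{il}$, $a_{il}$, $\lambda_{il}$, $p_{il}$, $G_{il}$ and $\Xi_{il}$. We write $r_n=\sqrt{\ln n/n}$ and $t_*=1/(2s+2)$, so that $\delta=n^{-t_*}$. The letter $C$ denotes constants that do not depend on $n$ or on $\eta\in\mathcal C_\epsilon$, and $n$ is taken large.

## A Upper bounds

Here quantities are evaluated at the true $\eta\in\mathcal C_\epsilon$, a superscript $0$ refers to $\eta^0$, and the subscript $j$ is omitted. Since the hazards are bounded above and below, $|\lambda-\lambda^0|+\|a-a^0\|_\infty\le C\epsilon$.

### A.1 Upper bound in Theorem 3.1

*The extrapolated part.* On $[0,2\delta]$ the function $a$ is within $C\delta^s$ of a polynomial of degree at most $s$. For $s=0$ this is boundedness, and for the Hölder ball it is Taylor's theorem. For the penalty ball it follows by Cauchy–Schwarz, because

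$$a'(u)=a(u)\{h-(\ln h)'\}(T-u) \tag{11}$$

is bounded in $L^2[0,T/2]$. Hence, by (5), $\hat a(u)$ has bias $O(\delta^s)$ for $u\le\delta$. Each window has at most one atom in $[\delta,2\delta]$, so the variance is at most $C/(n\delta^2)=C\delta^{2s}$. Therefore

$$\sup_{u\le\delta}E|\hat a(u)-a(u)|\le C\delta^s,\qquad E\int_0^\delta|\hat a-a|\le C\delta^{s+1}=Cn^{-1/2}. \tag{12}$$

*Maximal inequalities.* Put

$$D(b,c)=\sup_{b\le u\le c}\Big|\int_{[u,c]}y^{-1}(\bar\Xi-E\bar\Xi)(dy)\Big|.$$

The functions of the window that appear in $D(T/2,T)$ are nonnegative, monotone in $u$ and bounded by $2N/T$. Their $L^2$ bracketing numbers are thus polynomial, and the bracketing maximal inequality (van der Vaart, 1998, Corollary 19.35) gives $ED(T/2,T)\le Cn^{-1/2}$. With (12),

$$E\sup_{[0,T]}|\hat G-G|\le ED(\delta,T/2)+Cn^{-1/2}. \tag{13}$$

For $\delta\le b<c\le T/2$, each window has at most one atom in $[b,c]$. After symmetrization, and given the data, $D(b,c)$ becomes a maximum of partial sums of independent symmetric variables, so Lévy's inequality applies. The variable $X=\int_{[b,c]}y^{-1}\Xi(dy)$ has $EX^2\le C\ln(c/b)$ and $EX^4\le Cb^{-2}\le Cn$. We get

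$$ED(b,c)^4\le C\{n^{-2}(EX^2)^2+n^{-3}EX^4\}\le Cn^{-2}\{1+\ln^2(c/b)\}. \tag{14}$$

*The Brownian limit.* Fix $J$ and let $u_k=(T/2)(2\delta/T)^{k/J}$ for $0\le k\le J$. Then $\ln(u_{k-1}/u_k)\sim t_*\ln n/J$. Consider

$$Z_k=r_n^{-1}\int_{[u_k,u_{k-1})}y^{-1}(\bar\Xi-E\bar\Xi)(dy),\qquad 1\le k\le J.$$

These are sums over the windows of independent terms bounded by $C/(nr_n\delta)\le C/\sqrt{\ln n}$. Their covariances are $O(1/\ln n)$. Their variances are

$$\frac1{\ln n}\int_{u_k}^{u_{k-1}}\frac{a(y)}y\,dy+O\Big(\frac1{\ln n}\Big)\le\frac{\{a^0(0)+C\epsilon\}t_*}J+o(1).$$

Take any sequence $\eta_n\in\mathcal C_\epsilon$. By Lindeberg's theorem, along subsequences the partial sums of the $Z_k$ converge in law to a standard Brownian motion $B$ sampled at times not exceeding $\{a^0(0)+C\epsilon\}t_*$. First moments converge too, since second moments are bounded. By (14),

$$r_n^{-1}E\max_kD(u_k,u_{k-1})\le CJ^{-1/4}+o(1),$$

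with $C$ free of $J$. Letting $J\to\infty$ and using $E\sup_{[0,1]}|B|=\sqrt{\pi/2}$, we obtain

$$\limsup_n\sup_{\mathcal C_\epsilon}r_n^{-1}ED(\delta,T/2)\le\sqrt{\pi t_*\{a^0(0)+C\epsilon\}/2}. \tag{15}$$

*Conclusion.* Outside an event of probability $O(n^{-1/2})$, both $|\hat\lambda-\lambda|$ and $|\hat p-p|$ are at most $n^{-1/4}$. The loss is at most one, and $|\hat F-F|\le(|\hat G-G|+|\hat\lambda-\lambda|)/\hat\lambda$. Since $a(0)=\lambda f(T)$, (13) and (15) give the upper bound in (8). For $I=\{T\}$ only the last partial sum enters, and $E|B(1)|=\sqrt{2/\pi}$ replaces $\sqrt{\pi/2}$.

With one exit, $\bar F(T+y)=Se^{-Sy/b}$, where $S=\bar F(T)$ and $b=p/\lambda$. Put $z=Sy/b$. The derivative of this expression in $S$ is $(1-z)e^{-z}$, which is at most one in absolute value. Its derivative in $b$ is at most $1/b$ in absolute value for $0\le S\le1$. So, off the same event, the error of (7) is at most $|\hat F(T)-F(T)|+C|\hat p/\hat\lambda-p/\lambda|$ for all $y\ge0$. The second term contributes $O(n^{-1/2})$ to the risk. ∎

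### A.2 Upper bound in Theorem 4.1

We have $h(T)=a(0)/\{\lambda\bar F(T)\}$. Project $\hat a(0)$, $\hat\lambda$ and $1-\hat F(T)$ onto compact subintervals of $(0,\infty)$ that contain the true values for all $\eta\in\mathcal C_\epsilon$. Insert them in this formula and, together with $\hat F$ on $[0,T]$, in (1). All the maps involved are Lipschitz, uniformly in $y$. By (12) and Section A.1, the three risks are $O(\delta^s+r_n)=O(\delta^s)$. ∎

## B Lower bounds

In Appendices B and C, unmarked quantities are evaluated at $\eta^0$.

### B.1 Balanced perturbations

A *perturbation of width* $\rho<T/2$ is a family $g=(g_l)$ of continuous functions on $[0,\infty)$ that vanish on $[\rho,\infty)$. It defines $\eta^g\in\mathcal A$ by

$$h^g_l(x)=h_l(x)\exp\{g_l((T-x)_+)\},$$

with $\theta$ and the hazards out of other states unchanged. Put $\|g\|_\infty=\max_l\sup|g_l|$ and $\|g\|_1=\sum_l\int|g_l|$. For $\|g\|_\infty\le2$ and $0\le u\le T$,

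$$\ln\frac{\bar F_l^g(T-u)}{\bar F_l(T-u)}=-\int_u^Th_l(T-y)(e^{g_l(y)}-1)\,dy=O(\|g\|_1). \tag{16}$$

Call $g$ *balanced* if $\mu_i^g=\mu_i$. By (2), a balanced perturbation changes none of the rates $\lambda$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ with $\chi(0)=1$ that vanishes on $[1,\infty)$.

**Lemma B.1.** *If $\rho$ and $\|g\|_\infty$ are below a small constant, there is a number $b$ such that $(g_l+b\chi(\cdot/\rho))_l$ is balanced and $|b|\le C\zeta$, where*

$$\zeta=\Big|\sum_lp_lg_l(0)\Big|+\max_lg_l(0)^2+\|g\|_1.$$

*Proof.* For $|b|\le1$, equations (1), (4) and (16) show that the modified perturbation changes $\sum_l\lambda_l\mu_{il}$, with the $\lambda_l$ held fixed, by

$$e^{-b}\sum_lp_le^{-g_l(0)}-p+O(\|g\|_1+|b|\rho)=p(e^{-b}-1)+O(\zeta+|b|\rho).$$

The change is continuous in $b$. For small $\rho$ and a large constant $C$, it is nonnegative at $b=-C\zeta$ and nonpositive at $b=C\zeta$, so it has a zero in between. Since $\lambda_l$ is proportional to $\theta_{il}$, that zero leaves $\mu_i$ unchanged. ∎

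**Lemma B.2.** *Let $g$ be balanced with $\|g\|_\infty\le1$. Let $L$ be the likelihood ratio of $\eta^g$ to $\eta^0$ for one window, and put*

$$Y=\sum_l\int g_l\,d\Xi_l,\qquad \sigma_n^2=nEY^2=n\sum_l\int g_l(u)^2u\,a_l(u)\,du.$$

*Then*

$$nE(L-1-Y)^2\le C\big(\|g\|_\infty^2\sigma_n^2+n\rho\|g\|_1^2\big). \tag{17}$$

*If $g$ depends on $n$ in such a way that $\|g\|_\infty\to0$, $n\rho\|g\|_1^2\to0$ and $\sigma_n\to\sigma<\infty$, then under $\eta^0$, with sums over the $n$ windows,*

$$\sum\ln L=\sum(Y-EY)-\sigma^2/2+o_P(1),\qquad \sum(Y-EY)\Rightarrow N(0,\sigma^2). \tag{18}$$

*Proof.* The rates $\lambda$ are unchanged, so $L=1$ and $Y=0$ unless the window has a piece in state $i$ longer than $T-\rho$. There is at most one such piece, and there are three cases.

1. If the piece is complete, (3) and (16) give $L=e^Y\{1+O(\|g\|_1)\}$. Hence $|L-1-Y|\le C(\|g\|_\infty|Y|+\|g\|_1)$.
2. If it is initial or final, then $Y=0$ and $L=1+O(\|g\|_1)$.
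3. If it fills the window, then $Y=0$ and $L=p^g/p$. In the identity $p=\sum_l\lambda_l\mu_{il}-\sum_l\lambda_l\int_0^T\bar F_l$, the first sum is unchanged and the second changes by $O(\rho\|g\|_1)$. Hence $L=1+O(\rho\|g\|_1)$.

Cases 1 and 2 require a jump within $\rho$ of an end of the window, which has probability $O(\rho)$. This proves (17), and shows that $|L-1|\le C\|g\|_\infty$.

Under the further conditions, (17) and $E(L-1)=0$ give $n(EY)^2\to0$, $nE(L-1)^2\to\sigma^2$ and $\sum(L-1)=\sum(Y-EY)+o_P(1)$. As $L\to1$ uniformly, $\sum(L-1)^2\to\sigma^2$ in probability. Expanding the logarithm and applying Lindeberg's theorem gives (18). ∎

Two facts will serve to check membership in $\mathcal C$. First, $\sqrt R$ is a seminorm in the log-hazards. Second, if $|g^{(k)}|\le C_kA\Lambda^k$ for all $k\ge0$, with $\Lambda\ge1$, then $\|g\|_{C^s}\le CA\Lambda^s$.

### B.2 Lower bound in Theorem 3.1

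We use the local asymptotic minimax theorem in the following form (van der Vaart and Wellner, 1996, Theorem 3.11.5). Suppose that for each $z\in\mathbb R^J$ the log-likelihood ratio of $P_{n,z}$ to $P_{n,0}$ is $z^{\top}W_n-\iota|z|^2/2+o_P(1)$, where $W_n\Rightarrow N(0,\iota I_J)$ under $P_{n,0}$. Suppose also that a vector parameter satisfies $r_n^{-1}\{\vartheta_n(z)-\vartheta_n(0)\}\to Az$ for a matrix $A$. Then, for any norm and any estimators $\tilde\vartheta_n$,

$$\sup_{\mathcal Z\text{ finite}}\liminf_n\max_{z\in\mathcal Z}r_n^{-1}E_{n,z}\|\tilde\vartheta_n-\vartheta_n(z)\|\ge E\|A\xi\|,\qquad \xi\sim N(0,I_J/\iota).$$

Divide $(0,t_*)$ into $J$ equal open intervals. Choose translates $\psi_1,\dots,\psi_J$ of one smooth function, with $\psi_k$ compactly supported in the $k$th interval, $\int\psi_k=1$ and $\int\psi_k^2=\gamma J/t_*$. The number $\gamma>1$ can be taken arbitrarily close to one. The supports lie in some $[t_0,t_1]\subset(0,t_*)$. For fixed $z\in\mathbb R^J$, let $g_l=0$ for $l\neq j$ and

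$$g_j(u)=\frac{r_n}{u\ln n}\sum_{k=1}^Jz_k\psi_k\Big(\frac{\ln(1/u)}{\ln n}\Big).$$

This function vanishes outside $[n^{-t_1},n^{-t_0}]$, and $\|g\|_1=O(r_n)$. Balance it by Lemma B.1 with $\rho=n^{-t_0}$, so that $b=O(r_n)$. Call the resulting parameter $\eta_{n,z}$.

*Membership.* We have $|g_j^{(k)}(u)|\le C_kn^{-1/2}u^{-1-k}$. The $C^s$ norm of the balanced perturbation, read as the supremum norm if $s=0$, is therefore $O(n^{-1/2+(s+1)t_1}+r_nn^{st_0})=o(1)$. When $s=1/2$, the integral of its squared derivative is $O(n^{-1+3t_1}+r_n^2n^{t_0})=o(1)$. Thus $\eta_{n,z}\in\mathcal C_\epsilon$ for large $n$, for each of the three classes.

*Likelihood.* We have $n\rho\|g\|_1^2=O(\rho\ln n)\to0$. The balancing term contributes to $Y$ a variable whose second moment, multiplied by $n$, is $O(nb^2\rho^2)\to0$. The substitution $u=n^{-t}$ gives

$$\sigma_n^2\to a_j(0)\int\Big(\sum_kz_k\psi_k\Big)^2dt=\iota|z|^2,\qquad \iota=\frac{\gamma Ja_j(0)}{t_*}.$$

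Apart from the balancing term, $Y$ is linear in $z$. So (18) and the Cramér–Wold device yield the required expansion.

*The parameter.* Let $x_k=T-n^{-kt_*/J}$. The balancing term has $L^1$ norm $o(r_n)$. By (16) and the continuity of $h_j$, passing from $\eta^0$ to $\eta_{n,z}$ changes $F_j(x_k)$ by

$$r_nf_j(T)\{z_1+\dots+z_k+o(1)\}.$$

The normalized minimax risk therefore has limit inferior at least

$$f_j(T)\,E\max_k|\xi_1+\dots+\xi_k|=\sqrt{\frac{t_*f_j(T)}{\gamma\lambda_j}}\;E\max_{k\le J}|B(k/J)|.$$

Letting $\gamma\to1$ and $J\to\infty$ gives the lower bound in (8) for $[0,T]$, and hence for $[0,\infty)$. The change in $F_j(T)$ has the same expansion as that in $F_j(x_J)$, which gives the bound for $I=\{T\}$. ∎

### B.3 Lower bound in Theorem 4.1

Let $j'\ne j$ be another exit, and let $c>0$ be a small constant. Take $\rho=\delta$ and

$$g_j=c\,\delta^s\chi(\cdot/\delta)/p_j,\qquad g_{j'}=-c\,\delta^s\chi(\cdot/\delta)/p_{j'},$$

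with the other components zero. Since $\sum_lp_lg_l(0)=0$, Lemma B.1 balances $g$ with $|b|\le C(c^2\delta^{2s}+c\delta^{s+1})$. For small $c$ and large $n$ this is at most $g_j(0)/2$. The balanced perturbation has $C^s$ norm $O(c)$, and for $s=1/2$ its squared derivative has integral $O(c^2)$. So the perturbed parameter lies in $\mathcal C_\epsilon$ when $c$ is small.

Because $n\delta^{2s+2}=1$, we have $\sigma_n^2\le Cc^2$, and (17) gives $nE(L-1)^2\le Cc^2$. The $\chi^2$ divergence between the two laws of the sample is thus at most $e^{Cc^2}-1$. For small $c$ their total variation distance is at most $1/2$.

On the other hand, $h_j(T)$ changes by at least a constant multiple of $\delta^s$, while by (16) $\bar F_j$ changes on $[0,T]$ by $O(\delta^{s+1})$. By (1), both $\mu_{ij}$ and $\bar F_j(T+1)$ change by at least a constant multiple of $\delta^s$. Le Cam's two point inequality completes the proof. ∎

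## C Proof of Theorem 4.2

Let $\phi=\mathrm{Ai}/\mathrm{Ai}(0)$ on $[0,\infty)$. Then $\phi''(y)=y\phi(y)$, $\phi(0)=1$, $\phi'(0)=-\alpha$, and $\phi$ and $\phi'$ decay faster than exponentially. Multiplying the differential equation by $\phi$ and by $y\phi'$, and integrating by parts, gives $\int\phi'^2+\int y\phi^2=\alpha$ and $\int\phi'^2=2\int y\phi^2$. Hence

$$\int_0^\infty\phi'^2=\frac{2\alpha}3,\qquad \int_0^\infty y\phi^2=\frac\alpha3. \tag{19}$$

Define

$$M_0=\frac{M-R(\eta^0)}{T^2},\qquad \beta=\frac{3M_0V}{2\alpha\lambda_j^2t^2},\qquad \gamma_l=1\{l=j\}-\frac{v_j}{\sum_{l'}v_{l'}}.$$

Directly from (9),

$$\sum_l\gamma_lv_l=0,\qquad \sum_l\gamma_l^2v_l=\gamma_jv_j=V. \tag{20}$$

### C.1 The lower bound

Put $z_l=\lambda_jt\gamma_lv_l/(Vp_l)$ and $\psi_l(y)=z_l\phi(\beta a_l(0)^{1/3}y)$. By (20), we have $\sum_lp_lz_l=0$, $p_jz_j=\lambda_jt$ and $\sum_la_l(0)^{1/3}z_l^2=\lambda_j^2t^2/V$. Then (19) gives

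$$\sum_l\int\psi_l'^2=\frac{2\alpha\beta\lambda_j^2t^2}{3V}=M_0,\qquad \sum_la_l(0)\int y\psi_l^2=\frac{\alpha\lambda_j^2t^2}{3\beta^2V}=(\kappa t^3)^2.$$

Carry out this construction for some $t'>t$. Multiply the functions by a common constant slightly below one, and then by a smooth cutoff that equals one on a long initial interval. We obtain compactly supported $\psi_l$ with

$$\sum_lp_l\psi_l(0)=0,\quad p_j\psi_j(0)>\lambda_jt,\quad \sum_l\int\psi_l'^2<M_0,\quad \sigma^2:=\sum_la_l(0)\int y\psi_l^2\le(\kappa t'^3)^2.$$

The perturbations $g_l^\pm(u)=\pm n^{-1/6}\psi_l(n^{1/3}u)$ have width $\rho$ of exact order $n^{-1/3}$, and $\|g^\pm\|_1=O(n^{-1/2})$. Lemma B.1 balances them with $b=O(n^{-1/3})$. Call the results $\eta^\pm$. The balancing terms are negligible both in $R$ and in $\sigma_n^2$, because $b^2/\rho\to0$ and $nb^2\rho^2\to0$.

The penalty of $\eta^0$ on $[T-\rho,T]$ tends to zero, so by Cauchy–Schwarz

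$$R(\eta^\pm)\to R(\eta^0)+T^2\sum_l\int\psi_l'^2<M.$$

Thus $\eta^\pm\in\mathcal C_\epsilon$ for large $n$. By (1) and (16),

$$\mu_{ij}(\eta^\pm)=\mu_{ij}\mp n^{-1/6}\{p_j\psi_j(0)/\lambda_j+o(1)\}.$$

For large $n$, the event $\{\tilde\mu\ge\mu_{ij}(\eta^0)\}$ therefore entails an overestimate by more than $tn^{-1/6}$ under $\eta^+$. Its complement entails an underestimate by more than $tn^{-1/6}$ under $\eta^-$. The two probabilities add up to at least the expectation, under $\eta^0$, of the smaller of the two sample likelihood ratios. By (18) and Fatou's lemma, that expectation has limit inferior at least

$$E\exp(-\sigma|Z|-\sigma^2/2)=2\Phi(-\sigma)\ge2\Phi(-\kappa t'^3),$$

with $Z$ standard normal. Letting $t'\downarrow t$ proves the lower bound.

### C.2 The upper bound

Let $\delta_l=\{\beta a_l(0)^{1/3}n^{1/3}\}^{-1}$. At every parameter, $p_l=\{\lambda_l-G_l(T)\}^2/a_l(0)$. Using (6) with $s=1/2$, we accordingly define

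$$\check a_l=\frac1{\alpha\delta_l^2}\int_{[0,T/2)}\phi(u/\delta_l)\,\bar\Xi_l(du),\qquad \check p_l=\frac{\{\hat\lambda_l-\hat G_l(T)\}^2}{\check a_l},$$

$$\hat\mu=\int_0^T(1-\hat F_j)+\frac1{\hat\lambda_j}\Big\{\check p_j+\frac{v_j}{\sum_lv_l}\Big(\hat p-\sum_l\check p_l\Big)\Big\}.$$

Let the true $\eta=\eta_n$ be any sequence in $\mathcal C_\epsilon$, and mark its quantities with a superscript $\eta$. By (11), $a_l^\eta(u)=a^\eta_l(0)+O(\sqrt u)$ uniformly for $u\le T/2$.

*Bias.* By (5), the equation $y\phi=\phi''$ and an integration by parts,

$$E\check a_l=a_l^\eta(0)-\frac1\alpha\int_0^{T/2}\phi'(u/\delta_l)\,(a_l^\eta)'(u)\,du+o(1/n).$$

The range $u>n^{-1/4}$ contributes $o(1/n)$, by the decay of $\phi'$. On the remaining range we use (11), (19) and Cauchy–Schwarz to get

$$\Big|\frac{E\check a_l}{a_l^\eta(0)}-1\Big|\le k_l\sqrt{\frac{2\delta_l}{3\alpha}}+o(n^{-1/6}),\qquad k_l^2=\int_{T-n^{-1/4}}^T\{(\ln h^\eta_l)'\}^2. \tag{21}$$

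Given $\zeta>0$, choose a compact interval in $(0,T)$ on which the penalty of $\eta^0$ exceeds $R(\eta^0)-\zeta$. The penalty on that interval is lower semicontinuous under uniform convergence of the log-hazards. So the same inequality holds throughout $\mathcal C_\epsilon$ for small $\epsilon$. Since $R(\eta)\le M$,

$$\limsup_n\sum_lk_l^2\le M_0+\zeta/T^2. \tag{22}$$

*Fluctuation.* By (5) and (19), $\operatorname{Var}\check a_l\sim a_l^\eta(0)/(3\alpha n\delta_l^2)$. A window contributes to at most one $\check a_l$, so the covariances are $O(1/n)$. Each contribution is $O(n^{-1/3})$. Hence Lindeberg's theorem applies to the vector $n^{1/6}(\check a_l-E\check a_l)_l$.

*Conclusion.* By Section A.1, every other estimated ingredient of $\hat\mu$ has error $O_P(r_n)$. Linearizing,

$$\hat\mu-\mu_{ij}^\eta=-\frac1{\lambda_j^\eta}\sum_l\gamma_lp_l^\eta\Big(\frac{\check a_l}{a^\eta_l(0)}-1\Big)+o_P(n^{-1/6}).$$

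So every subsequence has a further subsequence along which $n^{1/6}(\hat\mu-\mu^\eta_{ij})$ has a normal limit. We apply (20)–(22) and Cauchy–Schwarz. Up to terms that vanish with $\epsilon$, uniformly over the sequences, the limit has

$$|\text{mean}|\le\frac1{\lambda_j}\sqrt{\frac{2M_0V}{3\alpha\beta}}=\frac{2t}3,\qquad \text{standard deviation}=\frac\beta{\lambda_j}\sqrt{\frac V{3\alpha}}=\frac1{3\kappa t^2}.$$

Such a normal variable exceeds $t$ with probability at most $\Phi(-\kappa t^3)$, and likewise for falling below $-t$. ∎

## D Proof of Theorem 5.1

Put $\Delta=T/m$, so that $n\Delta\to\infty$ and $n\Delta^2\to0$. Let $c_l=h^0_l(T)$, $q_l=\lambda_l^0\bar F_l^0(T)$ and $q=\sum_lq_l$. Then $p^0=\sum_lq_l/c_l$, and $c_*=q/p^0$ is a weighted harmonic mean of the $c_l$. As these are not all equal,

$$\sum_lq_l(c_l-c_*)>0. \tag{23}$$

*The data near the edge.* By (5), the expected number of complete pieces longer than $T-3\Delta$ is $O(n\Delta^2)\to0$. For $0\le y\le3$, let $N_l(y)$ count the initial pieces of type $(i,l)$ longer than $T-\Delta y$, and let $N^{\rm fin}(y)$ count the final pieces in state $i$ longer than $T-\Delta y$. These counts are binomial, with means $n\Delta\{q_ly+o(1)\}$ and $n\Delta\{qy+o(1)\}$.

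By Chebyshev's inequality and monotonicity in $y$, there are events of probability tending to one on which all of the following hold, with nonrandom bounds on the $o(1)$ terms:

1. no complete piece is longer than $T-3\Delta$;
2. $N_l(y)=n\Delta\{q_ly+o(1)\}$ and $N^{\rm fin}(y)=n\Delta\{qy+o(1)\}$, uniformly on $[0,3]$;
3. the number of windows spent entirely in $i$ is $n\{p^0+o(1)\}$.

We work on these events. Let $\eta\in\mathcal A_m$, with unmarked quantities, be any point for which the left side of (10) is at most $\epsilon$. We shall construct a point of $\mathcal A_m$ with larger likelihood. Write $\omega$ for any quantity, of either sign, that tends to zero uniformly in all the choices involved as $n\to\infty$ and then $\epsilon\to0$. For instance,

$$h_l(T)=\ln\{\bar F_l(T)/\bar F_l(T+1)\}=c_l+\omega.$$

*A competitor.* For $c\in[c_*/2,2c_*]$, define $\eta^c\in\mathcal A_m$ by resetting, for every exit $l$, the value of $\ln h_l$ to $-\ell_m$ at the knot $T-2\Delta$ and to $\ln c$ at the knot $T-\Delta$. The hazard is unchanged before $T-3\Delta$ and is not increased on $[T-3\Delta,T-2\Delta]$. The new hazard has integral $O(\Delta/\ell_m)$ over $[T-2\Delta,T-\Delta]$, and equals $c$ afterwards. Put

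$$D_l(y)=\ln\frac{\bar F_l^c(T-\Delta y)}{\bar F_l(T-\Delta y)}=\int_{T-3\Delta}^{T-\Delta y}(h_l-h^c_l),\qquad d_l=\int_{T-3\Delta}^{T-\Delta}(h_l-h_l^c)_+,\qquad d=\Delta+\sum_ld_l.$$

Then $D_l(3)=0$, and $D_l$ has total variation at most $Cd$ on $[0,3]$. Also $d_l\le\ln\{\bar F_l(T-3\Delta)/\bar F_l(T)\}=\omega$, so that $d=\omega$. By (1),

$$\mu_i(\eta^c)-\mu_i(\eta)=\Big\{\sum_l\theta^0_{il}\bar F_l^0(T)\Big\}\Big(\frac1c-\frac1{c_*}\Big)+\omega.$$

The left side is continuous in $c$, so it vanishes at some $c=c_*+\omega$. Fix that $c$. By (2), $\eta^c$ and $\eta$ have the same rates $\lambda$.

Let $U=\sum_lq_l\int_0^3D_l(y)\,dy$. By Fubini's theorem,

$$\int_0^3D_l(y)\,dy=\int_{T-3\Delta}^T\frac{T-x}\Delta\,(h_l-h_l^c)(x)\,dx\ge d_l-\frac{C\Delta}{\ell_m}+\frac\Delta2\{h_l(T)-c\}.$$

Together with (23), this shows that $U\ge d/C$ for small $\epsilon$ and large $n$. We also have $U\le Cd$.

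*The change in log-likelihood.* Only three kinds of factor differ between $\eta$ and $\eta^c$.

The initial pieces contribute $\sum_l\int D_l\,dN_l$. By property 2 and an integration by parts, this equals $n\Delta(U+\omega d)$.

A final piece of length $T-\Delta y$ contributes $\ln\sum_lw_l(y)e^{D_l(y)}$, where the weights $w_l(y)$ add up to one and are proportional to $\theta_{il}\bar F_l(T-\Delta y)$. Thus $w_l(y)=q_l/q+\omega$. By Jensen's inequality and property 2, the final pieces together contribute at least $n\Delta(U+\omega d)$.

Lastly, since $\mu_i$ and the rates are unchanged, the probability of a window spent entirely in $i$ is multiplied by

$$1-\frac{\sum_l\theta_{il}\int_0^T(\bar F_l^c-\bar F_l)}{\sum_l\theta_{il}\bar F_l(T)/h_l(T)}=1-\frac{\Delta(U+\omega d)}{p^0}.$$

By property 3, these windows contribute $-n\Delta(U+\omega d)$.

The total change is at least $n\Delta(U+\omega d)\ge n\Delta d\,(1/C+\omega)$. This is positive for small $\epsilon$ and large $n$, so $\eta$ is not a maximizer, and (10) follows. Since the true hazards are bounded below, convergence in $\tau$ would imply uniform convergence of the distribution functions, which (10) excludes. ∎
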